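# Quantifier Exchange in Computation Tree Logic Is Ordered by Subwords

Claude

*Autonomous unpublished manuscript*

**Abstract.** The logic CTL+Sync of Chatterjee and Doyen expresses synchronization by moving quantifiers over positions in front of a path quantifier. We prove a tight lower bound on the quantifiers that such properties need. We consider all operators that use first-order quantifiers over positions, and non-nested path quantifiers with ω-regular conditions. The operators themselves may be nested, negated, and used in fixpoints. For every word $w$ over $\{F,G\}$ that ends with $F$, we give a property with quantifier prefix $w$ that is not expressible on finite Kripke structures unless a single operator contains $w$ as a subword above a universal path quantifier, or its dual above an existential one. Hence the logics defined by sets of prefixes are ordered exactly by the subword relation, up to trailing $G$'s. In particular, CTL+Sync cannot express that all paths synchronize at one of two positions. Synchronization at one of $k$ positions needs $k$ nested position quantifiers in one operator, whereas the existence of $k$ synchronization points needs $\log_2 k\pm O(1)$. No finite set of such operators expresses either family. For finite sets of operators that ignore stuttering on a single path, the subword lower bound also holds for distinguishing power.

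## 1 Introduction

A branching-time specification quantifies over two kinds of objects, paths and positions. In CTL and CTL\* the path is chosen first. When a position is chosen first, it is shared by all paths, and the specification describes synchronization. The basic example is $F\forall q$, which asks for a depth at which the whole computation tree satisfies $q$. This property is not regular [8], and it is not expressible in HyperCTL\* [3].

Chatterjee and Doyen [7] exchanged the quantifiers in the operators of CTL and obtained the logic CTL+Sync. Its model-checking problem is decidable for finite structures [7] and for one-counter automata [1]. They showed that $GF\forall$ adds further expressive power, and they pointed out obstacles to treating CTL\* in the same way: $(Fq\lor Fq)\forall$ differs from $F\forall q$, and $(Fp\lor Gq)\forall$ has two readings. They left such an extension as a challenge and proposed two kinds of properties for it. One is synchronization at one of several positions, and the other is the existence of a given number of synchronization points.

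One could hope that a few more operators suffice, just as nested Until and Next capture all first-order properties of words. Finite bases are known not to exist for CTL\* [20] and for metric temporal logic [13], but these results do not concern synchronization. Several shared positions occur in synchronous team semantics [16] and in hypertrace logic, whose prefixes have been studied for satisfiability [6]. Alternation of *path* quantifiers gives a strict hierarchy in HyperLTL [9]. We ask which exchanges of *position* quantifiers can be simulated by nesting others.

**Contributions.** We show that only the trivial simulations exist. Write $Fm$ for "there is a position $m$" and $Gm$ for "for all positions $m$". For $w=w_1\cdots w_k\in\{F,G\}^+$, let
$$\Phi_w\;=\;w_1m_1\cdots w_km_k\;\forall\rho\;\big(p_1(m_1)\lor\dots\lor p_k(m_k)\big),$$
where $p_i(m_i)$ says that $p_i$ holds at position $m_i$ of the path $\rho$. In the notation of [7], this is $(w_1p_1\lor\dots\lor w_kp_k)\forall$ read from left to right.

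We allow all operators that are first-order over positions and inspect one path at a time, through ω-regular conditions. If $w$ ends with $F$, then $\Phi_w$ is expressible only if one operator already contains $w$ as a subword, up to duality (Theorem 1). This holds with unrestricted nesting and fixpoints. It remains true if we add arbitrary, even non-computable, quantifiers over fewer than $k$ positions. It gives the exact order of the logics defined by sets of prefixes (Corollary 2).

We then determine the cost of the two properties proposed in [7], exactly for the first and up to an additive constant for the second (Section 4). In Section 5 we obtain infinitely many logical equivalences between bisimilarity and stuttering bisimilarity, again ordered by subwords.

The closest results we know are the prefix hierarchy theorems for first-order logic [10, 21] and He's version for ordered structures [11]. They restrict the quantifiers of the whole sentence. Here only those of a single operator are restricted, and the path conditions are second-order.

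Our proof uses the AND/OR trees of depth hierarchy theorems [15, 24], the hard input distribution of Saks and Wigderson [23], the game of Karchmer and Wigderson [14], and round elimination [18, 19]. Our two players hold inputs that differ in one bit, so hashing would defeat a purely information-theoretic bound. We therefore eliminate rounds using the low average sensitivity of constant-depth circuits [2, 17]. Rossman [22] used sensitivity to bound the number of variables in first-order logic.

## 2 CTL\* + Synchronization

A Kripke structure $K=\langle T,\Pi,\pi,R\rangle$ has states $T$, propositions $\Pi$, labeling $\pi$, and transition relation $R$. Throughout, $T$ is finite and every state has a successor. Paths are infinite, and their positions start at $0$. We write $[n]=\{1,\dots,n\}$. A word $w$ is a *subword* of $u$, written $w\preceq u$, if it is obtained from $u$ by deleting letters.

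### 2.1 Syntax and semantics

Given $S_1,\dots,S_r\subseteq T$, the *trace* of a path $t_0t_1\dots$ is the word whose $j$th letter is $\{i\mid t_j\in S_i\}$. An *operator* $O$ of arity $r$ is a property of sets of traces. For a set $\mathcal O$ of operators, the logic $\mathcal L(\mathcal O)$ has the syntax
$$\varphi::=p\mid Z\mid\lnot\varphi\mid\varphi\lor\varphi\mid O(\varphi_1,\dots,\varphi_r)\mid\mu Z.\varphi\qquad(O\in\mathcal O).$$
The formula $O(\varphi_1,\dots,\varphi_r)$ holds in $t$ if the set of traces of the paths from $t$ has the property $O$, where $S_i$ is the set defined by $\varphi_i$. The least fixpoint $\mu Z.\varphi$ is allowed whenever $\varphi$ is monotone in $Z$. Unless they occur as subformulas, formulas are closed, and they bind each variable once.

An *atom* is an expression $\forall\rho\,\psi(m_1,\dots,m_\ell)$ or $\exists\rho\,\psi(m_1,\dots,m_\ell)$. Here $\psi$ is a formula of monadic second-order logic (MSO) about the trace of $\rho$, with free position variables among $m_1,\dots,m_\ell$. Comparisons such as $m_1<m_2$ are special cases. We use two classes of operators.

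- A *first-order operator* is a sentence built from atoms with $\land$, $\lor$, $Fm$ and $Gm$. By duality, these operators are closed under negation. The operator is *prenex* if it consists of quantifiers followed by a single atom.
- An operator has *width* $\ell$ if its value is some function of finitely many relations $\{m\in\mathbb N^\ell\mid\forall\rho\,\psi_i(m)\}$. The function is arbitrary. Examples are counting quantifiers, and the Henkin quantifiers discussed in [7].

### 2.2 Patterns

Consider an occurrence of an atom in a first-order operator, and the word $u\in\{F,G\}^*$ formed by the quantifiers above it, outermost first. The *pattern* of the occurrence is $u$ if the atom is universal. If the atom is existential, the pattern is $u$ with $F$ and $G$ swapped. Thus an operator and its negation have the same patterns. If all patterns have length at most $\ell$, then the operator has width $\ell$.

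| Operator | Definition | Pattern |
|---|---|---|
| path quantifiers of CTL\* | $\forall\rho\,\psi$ and $\exists\rho\,\psi$ | $\varepsilon$ |
| $p\,\mathcal U\forall\,q$ | $Fm\,\forall\rho\,(q(m)\land\forall j<m\;p(j))$ | $F$ |
| $p\,\mathcal U\exists\,q$ | $Fm\,Gj\,\exists\rho\,(q(m)\land(j<m\to p(j)))$ | $GF$ |
| $GF\forall q$ | $Gm\,Fj\,\forall\rho\,(j\ge m\land q(j))$ | $GF$ |
| $GF\exists q$ | $Gm\,\exists\rho\,(\exists j\ge m\;q(j))$ | $F$ |

For $m=0$ the two Until operators require $q$ in the current state, as intended in [7]. The table shows that all patterns of CTL+Sync, including its extension with $GF$ and $FG$, are subwords of $GF$.

We say that an operator *avoids* $w$ if it is first-order and $w$ is a subword of none of its patterns, or if it has width less than $|w|$.

## 3 Expressive Power

**Theorem 1.** *Let $w\in\{F,G\}^*F$. If every operator of $\mathcal O$ avoids $w$, then no formula of $\mathcal L(\mathcal O)$ is equivalent to $\Phi_w$.*

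The bound is tight, since $\Phi_w$ is a prenex operator with pattern $w$ and width $|w|$.

For $W\subseteq\{F,G\}^*$, let $\mathcal L[W]$ be the logic of all prenex operators with pattern in $W\cup\{\varepsilon\}$. Already $\mathcal L[\emptyset]$ contains CTL\* and the μ-calculus. Let $w^\circ$ be $w$ without its trailing $G$'s.

**Corollary 2.** *The logic $\mathcal L[W']$ is at least as expressive as $\mathcal L[W]$ if and only if, for all $w\in W$, the word $w^\circ$ is a subword of a word in $W'\cup\{\varepsilon\}$. The same holds without fixpoints.*

*Proof.* Up to negation, a prenex operator has a universal atom. Its trailing $G$'s commute with $\forall\rho$ and can be moved into $\psi$. Unused quantifiers can be inserted anywhere. This shows that the condition is sufficient. Conversely, if $w\in W$ and $w^\circ\neq\varepsilon$, then $\Phi_{w^\circ}$ is expressible in $\mathcal L[W]$ without fixpoints, and Theorem 1 applies. ∎

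### 3.1 The construction

**Brooms.** A *broom* of height $N\ge2$ has a root, a sink with a self-loop, and at least one *branch*. The branches are disjoint chains of $N-1$ states leading from the root to the sink. Thus every path from the root is in the sink from position $N$ on.

An *$(n,k)$-broom* $B$ has at least one *permanent* branch, and one further branch $\beta_s$ for each $s\in[n]^k$. For $z\in\{0,1\}^{[n]^k}$, the broom $B_z$ is obtained by deleting the branches $\beta_s$ with $z_s=1$.

A *test* in a broom consists of an operator of arity $r$ and $r$ sets of states. Its *value* is the truth value of the operator at the root, with these sets as arguments. A test in $B$ induces a test in each $B_z$ by restriction.

**A random pair of inputs.** Let $n$ be a power of two. For a word $w$ of length $k$, define
$$f_w(z)\;=\;w_1s_1\cdots w_ks_k\;\;z_{(s_1,\dots,s_k)},$$
where the quantifiers range over $[n]$. We define a distribution $D_w$ on triples $(x,y,s^*)$, with $x,y\in\{0,1\}^{[n]^k}$ and $s^*\in[n]^k$.

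For $w=\varepsilon$, let $x=0$, $y=1$, and let $s^*$ be the empty tuple. Otherwise write $w=Q^aw'$ with $Q\in\{F,G\}$ and $a\geq 1$ maximal. An input then has one component for each $v\in[n]^a$. Draw independent triples $(x^v,y^v,s^v)$ from $D_{w'}$, and an independent uniform *pointer* $v^*\in[n]^a$. Let $s^*=(v^*,s^{v^*})$.

- If $Q=F$, let $x=(x^v)_v$, and obtain $y$ from $x$ by replacing component $v^*$ with $y^{v^*}$.
- If $Q=G$, let $y=(y^v)_v$, and obtain $x$ from $y$ by replacing component $v^*$ with $x^{v^*}$.

The following properties hold by induction.

- **(D1)** We have $f_w(x)=0$ and $f_w(y)=1$. The input $y$ is obtained from $x$ by changing coordinate $s^*$ from $0$ to $1$, and $s^*$ is uniform in $[n]^k$.
- **(D2)** Each coordinate of $x$ and $y$ is computed from the uniform bits of all the pointers by a circuit of constant depth and size polynomial in $n$.

Circuits have unbounded fan-in AND and OR gates over literals. For (D2), note that the condition $v^*=v$ is a conjunction of literals.

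The proof of Theorem 1 rests on two lemmas, proved in Section 3.2. Lemma 3 reduces a formula to a fixed number of tests, and Lemma 4 shows that a test rarely separates $B_x$ from $B_y$.

*Proof of Theorem 1.* Let $k=|w|$, and consider the following $(n,k)$-broom $B$ of height $n+1$.

- The root and the sink are labeled by $\{p_i\mid w_i=G\}$.
- There is one permanent branch, on which $p_1,\dots,p_k$ hold everywhere.
- On $\beta_s$, the proposition $p_i$ holds at all positions of $[n]$ except $s_i$.

At positions outside $[n]$, the proposition $p_i$ is false on all paths if $w_i=F$, and true on all paths if $w_i=G$. By monotonicity, restricting the position quantifiers of $\Phi_w$ to $[n]$ does not change its value. For $m\in[n]^k$, the only branch violating $\bigvee_ip_i(m_i)$ is $\beta_m$. Hence $\Phi_w$ has the value $f_w(z)$ at the root of $B_z$. By (D1), it holds in $B_y$ and fails in $B_x$.

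Let $\varphi\in\mathcal L(\mathcal O)$. By Lemma 3, the value of $\varphi$ at the root of $B_z$ is determined by the restrictions of a list of tests in $B$, whose length does not depend on $n$. By Lemma 4, all of them have the same value in $B_x$ and $B_y$ with probability tending to $1$. So for large $n$ there is a pair on which $\varphi$ agrees and $\Phi_w$ does not. ∎

### 3.2 Tests

Fix a formula $\varphi$ and a broom. Removing the root leaves a Kripke structure. In this structure, give each fixpoint variable, outermost first, the value of the fixpoint formula that binds it. Let $S_\chi$ be the set then defined by the subformula $\chi$.

The *tests of $\varphi$* are indexed by a subformula $O(\chi_1,\dots,\chi_r)$ and a set $I\subseteq[r]$. The operator of the test is $O$. Its $i$th argument is $S_{\chi_i}$, with the root added if $i\in I$.

**Lemma 3.** *Whether a state belongs to $S_\chi$ depends only on the part of the broom reachable from it. If two brooms have the same root label, and corresponding tests of $\varphi$ have the same values, then their roots agree on $\varphi$.*

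*Proof.* The value of a formula on a successor-closed set of states depends only on the structure and the valuation restricted to that set. This follows by induction, using the approximants for fixpoints. It gives the first claim.

Call a valuation *standard* if it maps each variable $Z$ to $S_Z$, with or without the root. Under a standard valuation, every subformula $\chi$ defines $S_\chi$ outside the root. We show by induction that the two roots agree on $\chi$ under all pairs of standard valuations that put the root in the same variables.

This is clear for propositions, variables and Boolean connectives. For $O(\chi_1,\dots,\chi_r)$, the set $I$ of arguments true at the root is the same in both brooms, and the value is that of the test indexed by $I$.

For $\mu Z.\chi$, the least fixpoint equals $S_Z$ outside the root. It omits the root exactly when $S_Z$ is itself a fixpoint, that is, when $\chi$ fails at the root with $Z$ mapped to $S_Z$. This valuation is standard, so the induction hypothesis applies. ∎

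**Lemma 4.** *Let $w\in\{F,G\}^*F$ have length $k$, let $O$ avoid $w$, and let $c\ge1$. There is a function $\delta(n)\to0$ with the following property. For every $(n,k)$-broom $B$ of height at most $cn$ and every test in $B$ with operator $O$, the values in $B_x$ and $B_y$ differ with probability at most $\delta(n)$ under $D_w$.*

*Proof.* Fix $B$, its height $N$, and the test. All constants below depend only on $w$, $O$ and $c$.

Let $\chi$ be an atom or a subformula in the definition of $O$, and let $m$ be a tuple of values for the position variables in scope. Write $g_{\chi,m}(z)$ for the truth value of $\chi(m)$ at the root of $B_z$.

For an atom $\forall\rho\,\psi$, this function is $0$ if a permanent branch violates $\psi(m)$. Otherwise it is the conjunction of the variables $z_s$ such that $\beta_s$ violates $\psi(m)$. For an existential atom, it is the negation of such a function.

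**Bounding the positions.** Let $\hat m$ be the tuple of the numbers $\min(m_i,N)$. We define a *type* $\tau_\chi(m)$, in a finite set that depends only on $\chi$, such that:

1. $\tau_\chi(m)$ is unchanged when an entry below $N$ is replaced by another number below $N$;
2. $g_{\chi,m}$ is determined by $\hat m$ and $\tau_\chi(m)$.

For an atom, take a Büchi automaton for $\psi$ that reads the trace with the positions $m$ marked [5]. All marked traces have the same suffix from position $N$ on. Let the type be the set of automaton states from which this suffix is accepted. Both properties hold, since the marks before position $N$ are determined by $\hat m$.

For $\land$ and $\lor$, take the pair of the types. For a quantifier applied to $\chi'$, take
$$\big(\tau_{\chi'}(m,0),\ \{\tau_{\chi'}(m,j)\mid j\ge N\}\big).$$
Property 1 is inherited. This type and $\hat m$ determine the set of functions $\{g_{\chi',(m,j)}\mid j\in\mathbb N\}$, which gives property 2.

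It follows that an atom with $\ell$ variables yields $O(n^\ell)$ different functions. Moreover, each quantifier can be restricted to a list of $N+O(1)$ values. The list depends on the values chosen earlier, but not on $z$. In particular, for a first-order operator, all functions $g_{\chi,m}$ have circuits of constant depth and polynomial size.

**Operators of width less than $k$.** The value of the test is determined by $O(n^{k-1})$ conjunctions. A conjunction separates $x$ from $y$ only if it contains $z_{s^*}$ and is true on $y$. The conjunctions with at most $k$ variables contain $O(n^{k-1})$ variables in total, so one of them contains $z_{s^*}$ with probability $O(1/n)$.

For the other conjunctions, let $F^a$ be the last block of $w$, and group the coordinates by their first $k-a$ entries. Each group has its own pointer, and within the group $y$ is $0$ except possibly at the pointed coordinate. The coordinate $s^*$ is the pointed one in its group. Given $s^*$, the pointers of the other groups are independent and uniform.

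Hence, given $s^*$, a conjunction containing $z_{s^*}$ and at least $k$ other variables is true on $y$ with probability at most $n^{-k}$. A union bound gives $\delta(n)=O(1/n)$.

**First-order operators.** Say that a function *rises* if it is $0$ on $x$ and $1$ on $y$. Since $\lnot O$ has the same patterns as $O$, it suffices to bound the probability that the test rises.

Consider two players, where player $F$ knows $y$ and player $G$ knows $x$. For each occurrence of a universal atom in $O$, with pattern $u$, they have a protocol that follows the syntax tree of $O$ down to this occurrence.

- At a quantifier $F$, player $F$ announces the index of the first value in the list that makes the subformula true on $y$.
- At a quantifier $G$, player $G$ announces the index of the first value that makes the subformula false on $x$.
- At the atom, player $G$ announces the first $s$ such that $z_s$ occurs in the conjunction and $x_s=0$. This takes $k$ messages in $[n]$, and $s$ is the output.

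A player who has no valid choice announces $1$. The players speak in the order $uG^k$, each message has $O(n)$ possible values, and the messages are computed by circuits of constant depth and polynomial size.

Suppose that the test rises. At a rising quantifier, the value chosen above gives a rising subformula. At a rising $\land$ or $\lor$, one of the two subformulas rises. An existential atom cannot rise, because $x\le y$. So one of the protocols reaches a rising conjunction. Its output satisfies $x_s=0$ and $y_s=1$, and is therefore $s^*$.

Since $w$ ends with $F$ and $w\not\preceq u$, we have $w\not\preceq uG^k$. By Lemma 5 below, each of these constantly many protocols outputs $s^*$ with probability tending to $0$, uniformly in $B$ and the test. ∎

### 3.3 Round elimination

For $u\in\{F,G\}^*$ and an integer $c\geq 1$, a *$(u,c)$-protocol* has $|u|$ steps. At step $i$, player $u_i$ announces a message in $[cn]$. For every sequence of earlier messages and every possible message, the set of inputs on which the player announces it must have a circuit of depth at most $c$ and size at most $n^c$. The output is an arbitrary function of the sequence of messages.

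We use Boppana's theorem [2], which sharpens [17]. If $h$ has a circuit of size $S$ and fixed depth $d\ge2$, then for a uniform bit string $\omega$,
$$\sum_i\Pr\big[h(\omega)\ne h(\omega\text{ with bit }i\text{ flipped})\big]=O\big((\log S)^{d-1}\big).$$
Suppose the bits are partitioned into blocks. A block can be resampled one bit at a time, and all intermediate strings are uniform. Hence
$$\sum_v\Pr\big[h(\omega)\ne h(\omega\text{ with block }v\text{ resampled})\big]=O\big((\log S)^{d-1}\big).\tag{1}$$

**Lemma 5.** *Let $w,u\in\{F,G\}^*$ with $w\not\preceq u$. Draw $(x,y,s^*)$ from $D_w$, and give $y$ to player $F$ and $x$ to player $G$. Every $(u,c)$-protocol outputs $s^*$ with probability $O((\log n)^d/n)$, where $d$ and the implied constant depend only on $w$, $u$ and $c$.*

*Proof.* We use induction on $|w|$, for all $u$ at once. Note that $w\neq\varepsilon$. Swapping the letters $F$ and $G$ corresponds to replacing $(x,y)$ by $(\lnot y,\lnot x)$. We may thus assume $w=F^aw'$ with $a\ge1$ maximal. Then the pointer $v^*$ is independent of $x$.

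**The word $u$ has fewer than $a$ letters $F$.** For fixed $x$, the output is determined by the messages of player $F$, so it has at most $(cn)^{a-1}$ possible values. One of them starts with $v^*$ with probability at most $c^{a-1}/n$.

**The word $u$ has at least $a$ letters $F$.** Write $u=u_0Fu'$, where $u_0$ has exactly $a-1$ letters $F$. Then $w'\not\preceq u'$. In particular $w'$ is nonempty, so it starts with $G$, and therefore
$$w'\not\preceq F^{|u_0|+1}u'.\tag{2}$$

Let $A(x)$ be the table that lists, for each of the $(cn)^{a-1}$ sequences of messages of player $F$ during $u_0$, the answers of player $G$ during $u_0$. Written in binary, it has $O(n^{a-1}\log n)$ bits. Each bit is a disjunction, over polynomially many sequences of messages, of conjunctions of the circuits of player $G$. By (D2), each bit has a circuit of constant depth and polynomial size in the random bits that generate $x$. These random bits form one block for each component $x^v$.

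Obtain $\tilde x$ from $x$ by replacing component $v^*$ with a fresh independent copy. The pointer $v^*$ is uniform among the $n^a$ blocks and independent of their contents. Applying (1) to each bit of the table gives
$$\Pr[A(x)\ne A(\tilde x)]\;\le\;O(n^{a-1}\log n)\cdot\frac{O((\log n)^{d'})}{n^a}\;=\;O\!\left(\frac{(\log n)^{d'+1}}{n}\right)\tag{3}$$
for a constant $d'$.

Now condition on $v^*$ and $\tilde x$. This fixes the table $A(\tilde x)$, and all components of $x$ and $y$ other than $v^*$. The triple $(x^{v^*},y^{v^*},s^{v^*})$ still has distribution $D_{w'}$.

We define a protocol for this triple. The players complete their inputs with the fixed components and run the original protocol, with one change: during $u_0$, player $F$ also announces the messages of player $G$, and reads them from the fixed table $A(\tilde x)$. The output consists of the last $|w'|$ entries of the original output.

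Every circuit of the new protocol is a constant or a restriction of an original circuit. So it is an $(F^{|u_0|+1}u',c)$-protocol. By (2) and the induction hypothesis, its success probability obeys the claimed bound, uniformly in $v^*$ and $\tilde x$.

Whenever $A(x)=A(\tilde x)$, the two protocols produce the same messages. Averaging over $v^*$ and $\tilde x$, and adding (3), completes the induction. ∎

## 4 Several Synchronization Points

We turn to the two families proposed in the conclusion of [7]. Let $\mathrm{Cover}_k$ be the formula $(Fq\lor\dots\lor Fq)\forall$ with $k$ disjuncts: there are $k$ positions such that every path satisfies $q$ at one of them. Let $\mathrm{Count}_k$ say that there are at least $k$ positions at which all paths satisfy $q$.

**Theorem 6.** *If every operator of $\mathcal O$ avoids $F^k$, then $\mathrm{Cover}_k$ is not expressible in $\mathcal L(\mathcal O)$. In particular:*

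- *$\mathrm{Cover}_2$ is not expressible in CTL+Sync, even with $GF$, $FG$, all operators of CTL\*, and fixpoints;*
- *no set of operators of bounded width expresses $\mathrm{Cover}_k$ for all $k$.*

*Proof.* We use an $(n,k)$-broom of height $kn+1$, with $q$ false in the root and the sink. Divide $[kn]$ into $k$ intervals of length $n$. For each interval, there is a permanent branch on which $q$ holds exactly in that interval. On $\beta_s$, the proposition $q$ holds everywhere except at the $k$ positions $(i-1)n+s_i$.

To cover the permanent branches, $k$ positions must lie one in each interval. They then have the form $(i-1)n+s_i$ for some $s\in[n]^k$, and they cover every branch except $\beta_s$. Hence $\mathrm{Cover}_k$ has the value $f_{F^k}(z)$ at the root of $B_z$. We conclude by Lemmas 3 and 4, as for Theorem 1. ∎

*Remark.* Some restriction on the operators is necessary. Let $r_0=\mathsf{false}$ and $r_{i+1}=q\lor\forall\mathcal X r_i$. Define $O(q,r)$ to hold if $r$ holds now or $\mathrm{Cover}_d$ holds, where $d-1$ is the greatest length of a $q$-free stretch of a trace that starts at an $r$-position. If there is no greatest length, the second condition is false.

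Then $O(q,r_k)$ is equivalent to $\mathrm{Cover}_k$ for every $k\geq 1$. Both are true if $r_k$ holds, and both are false if some path avoids $q$. In the remaining case, the least $i$ such that $r_i$ holds exceeds $k$, and it decreases by one at each step of some path until $q$ holds, so $d=k$. By Theorem 6, this artificial operator has no finite width.

Counting is exponentially cheaper than covering, but its cost is still unbounded.

**Theorem 7.** *Let $\mathcal O_\ell$ be the set of first-order operators whose patterns have length at most $\ell$. For $k\geq 1$, the property $\mathrm{Count}_k$ is expressible in $\mathcal L(\mathcal O_\ell)$ if $k<2^\ell$, and it is not expressible if $k\ge2^{\ell+2}$.*

*Proof.* **Upper bound.** An interval contains $k$ synchronization points if and only if it contains one with at least $\lfloor(k-1)/2\rfloor$ others to its left and $\lceil(k-1)/2\rceil$ to its right, within the interval. For $k<2^\ell$, this recursion nests at most $\ell$ quantifiers $F$.

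**Lower bound.** Fix $\varphi\in\mathcal L(\mathcal O_\ell)$. Consider brooms of height $N$ whose root and sink have an empty label. For $0<i<N$, let $\gamma_i$ be the branch labeled by $\{q\}$ everywhere except at position $i$, where the label is empty.

Along $\gamma_i$, each set $S_\chi$ of Section 3.2 is definable in MSO over $(\mathbb N,<)$, by a fixed formula with parameters $i$ and $N$. Indeed, a state other than the root has only one path, so the path quantifiers disappear. Sets of states correspond to sets of positions that are constant from $N$ on, and least fixpoints are definable by set quantification.

Thus, for each atom in each test of $\varphi$, the statement "the path through $\gamma_i$ satisfies $\psi(m)$" is an MSO formula $\theta(m,i,N)$ over $(\mathbb N,<)$. We apply Büchi's theorem [5] and the ultimate periodicity of automata on a repeated letter. They give a number $L\ge2$ such that the truth of these finitely many formulas depends only on:

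- the residues of the arguments modulo $L$;
- the differences among the arguments and $0$, truncated to $[-L,L]$.

Let $K_j$ be the broom of height $jL$ with the branches $\gamma_i$ for which $L$ does not divide $i$. Its synchronization points are $L,2L,\dots,(j-1)L$. So $\mathrm{Count}_k$ fails in $K_k$ and holds in $K_{k+1}$.

Write each number as $aL+b$ with $0\le b<L$. The data above are determined by the remainders $b$ and by the differences of the quotients $a$, truncated to $[-2,2]$. A path quantifier in $K_j$ ranges over the numbers with $a<j$ and $b\ne0$. Replace quantification over remainders by finite conjunctions and disjunctions. The value of each test in $K_j$ is then given by a first-order sentence of quantifier rank at most $\ell+1$ over $(\mathbb N,<,\mathrm{succ},0,j)$, where $\mathrm{succ}$ is the successor relation. The sentence does not depend on $j$.

Such a sentence has the same value for all $j\ge2^{\ell+2}$. This is the usual Ehrenfeucht–Fraïssé argument: with $h$ rounds left, Duplicator preserves all differences truncated to $[-2^{h+1},2^{h+1}]$. By Lemma 3, the roots of $K_k$ and $K_{k+1}$ agree on $\varphi$. ∎

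## 5 Distinguishing Power

Operators only see traces, so all our logics are invariant under bisimulation. With Next, they distinguish exactly the non-bisimilar states. Without Next, the equivalence induced by CTL+Sync lies strictly between bisimilarity and stuttering bisimilarity [7]. We show that it is one of infinitely many such equivalences.

An operator is *stutter-blind* if, on sets consisting of a single trace, its value is invariant under stuttering of that trace. All operators of CTL+Sync other than Next are stutter-blind, including those with $GF$ and $FG$. So is $\Phi_w$, which on one trace is the LTL formula $w_1p_1\lor\dots\lor w_kp_k$. For finitely many such operators, a single pair of states works for all formulas.

**Theorem 8.** *Let $w\in\{F,G\}^*F$, and let $\mathcal O$ be a finite set of stutter-blind operators that avoid $w$. There are two states of a finite Kripke structure that satisfy the same formulas of $\mathcal L(\mathcal O)$ and disagree on $\Phi_w$.*

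*Proof.* Take the broom $B$ from the proof of Theorem 1. The *color* of a state other than the root is the sequence of labels on its path, with consecutive repetitions removed. The label changes at most $2|w|+1$ times on such a path, so the number of colors is bounded independently of $n$.

Along a path, the colors run through the nonempty suffixes of the first color. Hence, when the argument sets are unions of colors, two states of the same color have stutter-equivalent traces. So outside the root, every operator of $\mathcal O$ maps unions of colors to a union of colors. Boolean connectives and fixpoint iteration also preserve this property. Thus every set $S_\chi$, for every formula, is a union of colors.

It follows that the tests of all formulas of $\mathcal L(\mathcal O)$ together form a set whose size is bounded independently of $n$. By Lemma 4, for large $n$ some pair $(x,y)$ in the support of $D_w$ agrees on all of them. By Lemma 3, the roots of $B_x$ and $B_y$, taken in their disjoint union, are as required. ∎

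Let $\approx_w$ be indistinguishability in Next-free CTL+Sync extended with the operator $\Phi_w$. It contains bisimilarity, and it is contained in stuttering bisimilarity [4].

**Corollary 9.** *Let $w,u\in\{F,G\}^*F$ with $w\notin\{F,GF\}$. Then $\approx_u$ refines $\approx_w$ on all finite Kripke structures if and only if $w\preceq u$.*

*Proof.* If $w\preceq u$, then $\Phi_w$ is obtained from $\Phi_u$ by setting the unused arguments to $\mathsf{false}$. Otherwise $\Phi_u$ avoids $w$. So do the operators of CTL+Sync, since $w\not\preceq GF$, and Theorem 8 applies. ∎

These equivalences therefore include an infinite strictly decreasing chain, and arbitrarily large families of pairwise incomparable relations.

## 6 Conclusion

Nesting and fixpoints cannot replace position quantifiers in front of a path quantifier. Within first-order operators, a prefix can only be shortened, in general, by absorbing its trailing universal quantifiers into a universal path quantifier, or dually. An extension of CTL+Sync by such operators that expresses either family of Section 4 must contain infinitely many of them. For synchronization at one of $k$ positions, this remains true with arbitrary quantifiers of finite width.

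Our lower bounds do not cover operators that nest path quantifiers and compare the chosen paths, as in HyperCTL\*. In our brooms, such an operator can name $k$ positions by naming one branch. We leave open the classification of prefixes in which several path and position quantifiers are interleaved.
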